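# A Tight Bound on the Forward-Backward Passes Needed for Deterministic Maximization of Fully Observed Log-Linear Rational Forms

Claude

*Autonomous unpublished manuscript*

## Abstract

Yianilos extended the Baum-Welch decomposition to quotients of product flows, at the price of damping each step by the depth $\ell$ of the denominator graph. He proposed adaptive strategies for avoiding this price. We study how much any strategy can gain when the weight functions are log-linear with bounded exponents, and the denominator is accessed through forward-backward passes that report its value and its sufficient statistics.

Our main result concerns the concave case, in which the numerator is a single path. For large $\ell$ and $0<\varepsilon\le\ell/8$, the best deterministic algorithm needs $\Theta(\ell\log(\ell/\varepsilon)+\ell/\sqrt\varepsilon)$ passes to maximize the logarithm of the quotient to within $\varepsilon$, in the worst case over graphs of every size. A decomposition with quadratic subproblems attains the bound. Graphs of polynomial size already force $\Omega(\ell/\sqrt\varepsilon)$ passes for small $\varepsilon$, and $\Omega(\ell/\log\ell)$ passes for an error as large as $\ell/4$.

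**Keywords:** Baum-Welch, rational product flow, discriminative training, conditional random field, iterative scaling, oracle complexity.

## 1 Introduction

Consider two directed acyclic graphs, a *numerator* and a *denominator*, each with one source and one sink. Parallel edges are allowed, and no source-sink path has more than $\ell$ edges. Every edge $e$ belongs to a class $c(e)\in\{1,\ldots,k\}$ and has a weight $w_e(\Psi)$ that depends only on the parameter $\Psi_{c(e)}$. Multiplying weights along paths and summing over paths gives values $N(\Psi)$ and $D(\Psi)$. Following Yianilos [19], we call $N/D$ a *rational product flow* of depth $\ell$. We write $\gamma_e$ for the fraction of a graph's value carried by paths through $e$.

Theorem 2 of [19] shows that $F=\log(N/D)$ increases with progress in any of the independent subproblems

$$\left\{\operatorname{argmax}_{\Psi_i'}\left[\sum_{e\in c_N^{-1}(i)}\gamma_e\log w_e(\Psi')-\sum_{e\in c_D^{-1}(i)}\frac{\gamma_e}{\ell}\left(\frac{w_e(\Psi')}{w_e(\Psi)}\right)^{\ell}\right]\right\},\quad i=1,\ldots,k. \tag{1}$$

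Here $c_N^{-1}(i)$ and $c_D^{-1}(i)$ are the edges of class $i$ in the two graphs. The exponent makes the steps short on long sequences. Two remedies are suggested in [19]: update the classes in groups, or search for a smaller exponent that still gives progress. We ask how far these, or any other use of the same computations, can go.

We work with *log-linear* weights with *bounded exponents*:

$$w_e(\Psi)=\kappa_e\exp\langle\phi_e,\Psi_{c(e)}\rangle,\qquad |\langle\phi_e,\Psi_{c(e)}\rangle|\le1 .$$

The coefficient $\kappa_e>0$ is arbitrary, $\phi_e$ is a feature vector, and $\Psi_i$ ranges over a compact convex set on which the bound holds. All flows below are of this kind. A flow is *fully observed* if its numerator is a single path, as in supervised training of a conditional random field. Then $F$ is concave, so local maxima play no part in our lower bounds. The *error* of $\Psi$ is $\max F-F(\Psi)$. Logarithms are natural unless marked.

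The *label* of an edge is the pair $\lambda(e)=(c(e),\phi_e)$. An algorithm is given $\ell$, the parameter sets, the numerator, and a list containing all labels. It learns about the denominator through *passes*. In a pass it chooses any positive number $x_\lambda$ for each label, and the forward-backward computation is run with weights $\kappa_ex_{\lambda(e)}$. It receives the value $D(x)$ and the total of $\gamma_e$ over each label. Equivalently, it receives the value and gradient of the polynomial $D$ at $x$. All other computation is free.

These totals are all that (1) uses from the denominator, since $w_e(\Psi')/w_e(\Psi)$ depends only on the label. So the model covers (1), its variants with adaptive exponents or groups, line searches, conjugate gradients and quasi-Newton methods.

Theorem 4 is our main result. For fully observed flows, large $\ell$ and $0<\varepsilon\le\ell/8$, the optimal deterministic algorithm uses

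$$\Theta\!\left(\ell\log\frac{\ell}{\varepsilon}+\frac{\ell}{\sqrt\varepsilon}\right)$$

passes in the worst case. Iteration (1) can need $\Omega(\ell^2/\varepsilon)$ passes, as we show in section 3. It can therefore be improved by about a square root, but one full factor of $\ell$ must remain.

Our examples for the first term have exponential size, and those for the second have polynomial size. Theorem 3 adds a polynomial-size example for large errors. There the correct path can be given conditional probability $1/2$, yet a deterministic algorithm needs $\Omega(\ell/\log\ell)$ passes to raise it above $e^{-\ell/4}$.

The depth penalty has a long history. The Baum-Welch inequality [2] has no such factor, and other extensions of it to rational forms appear in [6, 11]. Generalized iterative scaling [4] is damped in the same way as (1). Lafferty, McCallum and Pereira [13] noted that this damping grows with sequence length. These observations concern particular algorithms.

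Lower bounds against all algorithms go back to the resisting oracles of Nemirovski and Yudin [14]. Chains whose links are revealed one at a time are standard in that theory [15]. Guzmán and Nemirovski [7] showed that general smooth convex minimization over a cube admits essentially no acceleration. That bound does not carry over to passes on product flows, as theorem 1 shows. Kornowski and Shamir [12] and Wu and Fang [18] proved matrix-vector lower bounds for matrix games.

The closest lower bound is that of Diakonikolas and Kornowski [5], who show that packing and covering programs need $\Omega(\varepsilon^{-1}\log(1/\varepsilon))$ deterministic matrix-vector products. They preserve nonnegativity by choosing hidden vectors from a polytope cut out by earlier queries, and lemma 2 shares this device. Their oracle is bilinear, whereas we must hide the exact value and gradient of a polynomial of degree $\ell$ with nonnegative coefficients. We give two ways to do so. One uses vertex rounding in the manner of [3]. The other combines tangent polynomials with the maximum-volume bases known as barycentric spanners [1].

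Our upper bound uses Sherman's idea of a quadratic regularizer weighted by the current dual variable [17], in the form of [9], with optimistic updates [16]. Jambulapati and Tian [10] removed the inner loop from Sherman's method. Jambulapati, Jin, Sidford and Tian [8] already obtained an $\varepsilon^{-1/2}$ rate for entropy-regularized games, up to logarithmic factors, for an explicit matrix that here would have one row per path. Theorem 1 adds what tightness requires: one pass per iteration, no dependence on the number of paths, and no spare logarithm.

## 2 The Cost of Rational Decomposition

We write $\langle\mu,X\rangle$ for the mean of $X$ under a distribution $\mu$, and $\mathrm{KL}$ for the Kullback-Leibler distance. Jensen's inequality gives

$$\langle\mu',X\rangle\le \mathrm{KL}(\mu'\|\mu)+\log\langle\mu,e^X\rangle. \tag{2}$$

**Lemma 1** *If $|X|\le1$ then $\log\langle\mu,e^X\rangle\le\langle\mu,X\rangle+\langle\mu,X^2\rangle$. If $|X|\le\beta$ then*

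$$\beta\,\mathrm{KL}(\mu'\|\mu)+\langle\mu'-\mu,X\rangle\ge-\langle\mu,X^2\rangle/\beta .$$

proof: The first claim follows from $e^x\le1+x+x^2$ on $[-1,1]$ and $\log(1+y)\le y$. For the second, apply (2) and the first claim to $-X/\beta$. □

We begin with the upper bound, for which the numerator may be any graph. Fix a reference $\Psi$ and the numerator's values $\gamma_e$ at $\Psi$. Define

$$u_e(\Psi')=\log\frac{w_e(\Psi')}{w_e(\Psi)},\qquad Q(\Psi')=\sum_{e\in\text{numerator}}\gamma_eu_e(\Psi'),\qquad M(\Psi')=Q(\Psi')-\log\frac{D(\Psi')}{D(\Psi)}.$$

By Jensen's inequality, as in [2], $F(\Psi')-F(\Psi)\ge M(\Psi')$, with equality for fully observed flows. Let $M^*=\max M$.

Choose $0<\alpha\le1/4$, and put $\beta=12\ell/\alpha$ and $\Psi^0=\Psi$. For $t=0,\ldots,T-1$, make one pass with weights

$$w_e(\Psi)\exp\frac{\sum_{s=1}^tu_e(\Psi^s)-\alpha u_e(\Psi^t)^2}{t+\beta},$$

and call its edge fractions $\gamma^t_e$. Obtain $\Psi^{t+1}$ by solving, for $i=1,\ldots,k$,

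$$\operatorname{argmax}_{\Psi_i'}\left[(t+1)\!\!\sum_{e\in c_N^{-1}(i)}\!\!\gamma_eu_e(\Psi')-\!\!\sum_{e\in c_D^{-1}(i)}\!\!\left(\Big(\gamma_e^t+\sum_{s=1}^t\gamma_e^s\Big)u_e(\Psi')+\alpha\gamma_e^tu_e(\Psi')^2\right)\right]. \tag{3}$$

Only label totals are needed. Each subproblem is a concave quadratic, with a closed-form solution when $\Psi_i$ is a scalar.

**Theorem 1** *The average $\bar\Psi=(\beta\Psi+\Psi^1+\cdots+\Psi^T)/(T+\beta)$ satisfies*

$$M(\bar\Psi)\ge\frac{TM^*-7\alpha\ell}{T+\beta}. \tag{4}$$

*For $0<\varepsilon\le\ell$, restarting this scheme maximizes $M$ to within $\varepsilon$ in at most $153\ell\lceil\log_2(4\ell/\varepsilon)\rceil+130\ell/\sqrt\varepsilon$ passes.*

proof: Regard

$$U(\Psi')=\sum_{e\in\pi}u_e(\Psi'),\qquad V(\Psi')=\sum_{e\in\pi}u_e(\Psi')^2,\qquad S_t=\sum_{e\in\pi}\big(u_e(\Psi^{t+1})-u_e(\Psi^t)\big)^2$$

as functions of a denominator path $\pi$. Write $U_t,V_t,Q_t$ for values at $\Psi^t$. Each $u_e$ is affine and ranges over an interval of length at most 2 containing 0. Hence $|U|\le2\ell$ and $0\le\alpha V\le4\alpha\ell\le\ell$.

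Pass $t$ has path distribution $\mu_t\propto\mu_0e^{\Xi_t}$, where

$$\Xi_t=(U_1+\cdots+U_t-\alpha V_t)/(t+\beta).$$

We have $M=Q-\log\langle\mu_0,e^U\rangle$. Put $d_t=\mathrm{KL}(\mu_t\|\mu_0)$.

*Stability.* We have $|\Xi_t|\le2\ell$ and

$$(t+\beta)(\Xi_t-\Xi_{t-1})=U_t-\alpha(V_t-V_{t-1})-\Xi_{t-1}.$$

So $|\Xi_t-\Xi_{t-1}|\le5\ell/\beta\le5/48$, and $\mu_t\le e^{10/48}\mu_{t-1}\le2\mu_{t-1}$ on every path.

*A potential.* By (3), $\Psi^{t+1}$ minimizes

$$H_t=\sum_{s=1}^t\langle\mu_s,U\rangle+\langle\mu_t,U+\alpha V\rangle-(t+1)Q .$$

Let $H_t^*$ be the minimum. The function $H_{t-1}$ is quadratic and is minimized over a convex set at $\Psi^t$, so $H_{t-1}(\Psi^{t+1})\ge H_{t-1}^*+\alpha\langle\mu_{t-1},S_t\rangle$. Adding $H_t-H_{t-1}$ gives

$$H_t^*\ge H_{t-1}^*+\alpha\langle\mu_{t-1},S_t\rangle+\langle\mu_t,U_{t+1}\rangle-Q_{t+1}+\langle\mu_t-\mu_{t-1},U_{t+1}+\alpha V_{t+1}\rangle. \tag{5}$$

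Next let $J_t(\mu)=(t+\beta)(\mathrm{KL}(\mu\|\mu_0)-\langle\mu,\Xi_t\rangle)$ and $J_t^*=J_t(\mu_t)$. Then $J_0^*=0$ and $J_t(\mu)=J_t^*+(t+\beta)\mathrm{KL}(\mu\|\mu_t)$. Evaluating $J_{t-1}$ and $J_t-J_{t-1}$ at $\mu_t$ gives

$$J_t^*\ge J_{t-1}^*+\beta\,\mathrm{KL}(\mu_t\|\mu_{t-1})+d_t-\langle\mu_t,U_t\rangle+\alpha\langle\mu_t,V_t-V_{t-1}\rangle. \tag{6}$$

Define $\Phi_t=H_t^*+J_t^*-\langle\mu_t,U_{t+1}+\alpha V_t\rangle$ and $X_t=U_{t+1}-U_t+\alpha(V_{t+1}-V_{t-1})$. The sum of (5) and (6) is

$$\Phi_t-\Phi_{t-1}\ge d_t-Q_{t+1}+\alpha\langle\mu_{t-1},S_t\rangle+\beta\,\mathrm{KL}(\mu_t\|\mu_{t-1})+\langle\mu_t-\mu_{t-1},X_t\rangle. \tag{7}$$

*The cross term.* Let $A_t=\sum_{e\in\pi}|u_e(\Psi^{t+1})-u_e(\Psi^t)|$. Then $A_t\le2\ell$, $A_t^2\le\ell S_t$ and $|V_{t+1}-V_t|\le4A_t$. Therefore

$$|X_t|\le2A_t+A_{t-1}\le\beta,\qquad X_t^2\le\ell(6S_t+3S_{t-1}).$$

Put $W_0=\langle\mu_0,S_0\rangle$, and $W_t=\langle\mu_{t-1},S_t\rangle$ for $t\ge1$. Stability gives $\langle\mu_{t-1},S_{t-1}\rangle\le2W_{t-1}$. By lemma 1 the last two terms of (7) sum to at least $-\alpha(W_t+W_{t-1})/2$. Thus

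$$\Phi_t-\Phi_{t-1}\ge d_t-Q_{t+1}+\alpha(W_t-W_{t-1})/2 .$$

Since $\Phi_0=\alpha W_0-Q_1$, summing up to $\tau=T-1$ yields

$$\Phi_\tau\ge\sum_{t=1}^{\tau}d_t-\sum_{t=1}^TQ_t=\sum_{t=1}^{\tau}d_t-(T+\beta)Q(\bar\Psi). \tag{8}$$

*Conclusion.* At a maximizer of $M$, (2) gives $\langle\mu_t,U\rangle-Q\le d_t-M^*$ for every $t$. Evaluating $H_\tau$ there,

$$H_\tau^*\le\sum_{t=1}^\tau d_t+d_\tau-TM^*+4\alpha\ell .$$

With $\bar U=U(\bar\Psi)$, the other terms of $\Phi_\tau$ sum to $(\tau+\beta)d_\tau-(T+\beta)\langle\mu_\tau,\bar U\rangle$. Put $Y=\bar U-\Xi_\tau$. Then (8) gives

$$\frac{TM^*-4\alpha\ell}{T+\beta}\le Q(\bar\Psi)+d_\tau-\langle\mu_\tau,\bar U\rangle=M(\bar\Psi)+\log\langle\mu_\tau,e^Y\rangle-\langle\mu_\tau,Y\rangle .$$

Now $(T+\beta)Y=U_T+\alpha V_\tau-\Xi_\tau$ has absolute value at most $5\ell$. By lemma 1 the last two terms sum to at most $25\ell^2/(T+\beta)^2\le3\alpha\ell/(T+\beta)$. This proves (4).

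Suppose $M^*\le\Delta$, and take $\alpha=\min(1/4,\sqrt\Delta)$ and $T=\lceil38\ell/\alpha\rceil$. Then

$$M^*-M(\bar\Psi)\le\frac{\beta\Delta+7\alpha\ell}{T}\le\frac{19\ell\Delta}{\alpha T}\le\frac\Delta2 .$$

Restart from $\bar\Psi$ with the same numerator values $\gamma_e$, which changes $M$ only by a constant. Initially $\Delta=4\ell$ is valid. Each round costs at most $153\ell+38\ell/\sqrt\Delta$ passes. Summing over the values $\Delta=4\ell2^{-s}>\varepsilon$ gives the stated total. □

We turn to lower bounds. All our examples have scalar parameters $\theta\in[-1,1]$ and features in $\{-1,0,1\}$. The numerator is a single edge of constant weight $\nu$, in a class of its own. This edge is also a source-sink edge of the denominator, so $N/D=\nu/(\nu+G)$ is a conditional probability. The task is to minimize the polynomial $G$, and a pass reveals $G$ and $\nabla G$.

A *chain* consists of integers $a_1,\ldots,a_m$ and positive masses $\rho_1,\ldots,\rho_m$. Writing $b_j=\ell-a_j$, we require $a_m=\ell$, and for $j<m$

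$$0<a_j<\ell,\qquad \rho_{j+1}=\rho_jb_j/a_j .$$

Its *profile* is

$$g(s)=\sum_{j=1}^m\frac{\rho_j}{a_j}\exp(-a_js_j+b_js_{j+1}),\qquad s\in[-1,1]^m,$$

where $s_{m+1}$ is irrelevant because $b_m=0$. Let $g_T$ be the minimum of $g$ subject to $s_j=0$ for all $j>T$. Put $R_j=\rho_j+\cdots+\rho_m$. The next lemma hides a chain in a product flow so that each pass uncovers only one link.

**Lemma 2** *Fix a chain, an integer $1\le T<m$, a point $s^*\in[-1,1]^m$ and $0<\eta\le1$. For every deterministic algorithm making at most $T$ passes there is a fully observed flow of depth $\ell$ on which its error is at least*

$$\log\big(g_T/g(s^*)\big)-\eta .$$

*No class occurs twice on a path. The flow has $O(m\ell^2n)$ edges, where $n=\lceil6\ell m(2T+3)R_1/(\eta\min_j\rho_j)\rceil$.*

proof: *The graph.* There is a class $(r,i)$ for each stage $1\le r\le\ell$ and each $1\le i\le n$. It has two labels $(r,i,\sigma)$ with $\sigma=\pm1$, and parameters $\theta$ correspond to $x_{r,i,\sigma}=\exp(\sigma\theta_{ri})$. Given probability distributions $p_{jr}$ on pairs $(i,\sigma)$, define

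$$y_{jr}=\sum_{i,\sigma}p_{jr}(i,\sigma)x_{r,i,\sigma},\qquad z_{jr}=\sum_{i,\sigma}p_{jr}(i,\sigma)x_{r,i,-\sigma},$$

$$G=\sum_{j=1}^m\frac{\rho_j}{\ell a_j}\sum_I\ \prod_{r\in I}y_{jr}\prod_{r\notin I}z_{j+1,r}.$$

Here $I$ runs through the $\ell$ cyclic shifts of $\{1,\ldots,a_j\}$ modulo $\ell$, counted with multiplicity. Each stage lies in exactly $a_j$ of them. Each product is the value of $\ell$ bundles of parallel edges placed in series, so $G$ is the value of a graph as described. Take $\nu=\eta g(s^*)/2$.

*Choosing the distributions.* We may assume that exactly $T$ passes are made. Let them be $x^1,\ldots,x^T$, and let $x^{T+1}$ correspond to the output. We treat each stage separately and omit $r$.

Give each $i$ a budget $d_1(i)=R_1/n$, and set

$$d_{j+1}(i)=d_j(i)-\rho_j\big(p_j(i,+)+p_j(i,-)\big),\qquad C_j(x)=\sum_i\frac{d_j(i)}{2R_j}(x_{i,+}+x_{i,-}).$$

Thus $\sum_id_j(i)=R_j$. Once $x^t$ is known for all $t\le\min(j,T+1)$, choose $p_j$ to be a vertex of the polytope

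$$p_j\ge0,\qquad p_j(i,+)+p_j(i,-)\le d_j(i)/\rho_j\quad\text{for all }i, \tag{9}$$

$$\sum_{i,\sigma}p_j(i,\sigma)=1,\qquad y_j(x^t)=z_j(x^t)=C_j(x^t)\quad\text{for }t\le\min(j,T+1). \tag{10}$$

The polytope is nonempty, since it contains $p_j(i,\sigma)=d_j(i)/(2R_j)$. For $j<m$ we have $R_{j+1}C_{j+1}=R_jC_j-\rho_j(y_j+z_j)/2$, so $C_{j+1}(x^t)=C_j(x^t)$ for these $t$. Restoring $r$, for every $t\le T+1$,

$$y_{jr}(x^t)=z_{jr}(x^t)=C_{tr}(x^t)\qquad\text{for all }j\ge t. \tag{11}$$

*Answering pass $t$.* We must check that the answer is determined by the distributions with $j\le t$. By (11), all the values $y_{jr}(x^t)$ and $z_{jr}(x^t)$ are so determined. Hence so are $G(x^t)$ and its partial derivatives with respect to the $y$'s and $z$'s. For $j>t$, (11) and the relation $\rho_j=\rho_{j-1}b_{j-1}/a_{j-1}$ give

$$\frac{\partial G}{\partial y_{jr}}=\frac{\partial G}{\partial z_{jr}}=\frac{\rho_j}{\ell}\prod_{r'\ne r}C_{tr'}(x^t).$$

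The budgets are exhausted after step $m$. So the indices $j>t$ together contribute

$$\frac{d_{t+1,r}(i)}{\ell}\prod_{r'\ne r}C_{tr'}(x^t)$$

to $\partial G/\partial x_{r,i,\sigma}$. This does not depend on later choices, and so the final graph is consistent with every answer.

*The output is poor.* Evaluate at $x^{T+1}$. For $j>T$, (11) makes $y_{jr}=z_{jr}$ an average of hyperbolic cosines, and so at least 1. Put $s_{jr}=0$ for these $j$. For $j\le T$ put $s_{jr}=-\log y_{jr}\in[-1,1]$, and note that $y_{jr}z_{jr}\ge1$ by Cauchy-Schwarz. In both cases $y_{jr}\ge e^{-s_{jr}}$ and $z_{jr}\ge e^{s_{jr}}$.

Let $s_j$ be the average of $s_{jr}$ over $r$. The arithmetic-geometric mean inequality over the shifts $I$ gives $G(x^{T+1})\ge g(s)\ge g_T$.

*A good point exists.* Constraints (9) describe a product of triangles, one for each $i$, some of which may be single points. At a vertex of (9)–(10), at most $2T+3$ indices $i$ are not at a corner of their triangle. Indeed, each such index can move both ways along some direction. With more than $2T+3$ of them, a nonzero combination of these moves would preserve (10).

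Call a class *split* if it is away from a corner at some step. Each stage has at most $m(2T+3)$ split classes. Their total probability under any $p_{jr}$ is at most $m(2T+3)R_1/(n\rho_j)\le\eta/(6\ell)$.

Every other class spends its whole budget on a single pair $(j,\sigma)$. Give it the parameter $-\sigma s_j^*$, and give split classes the parameter 0. Then

$$y_{jr}\le e^{-s_j^*}\Big(1+\frac{\eta}{2\ell}\Big),\qquad z_{jr}\le e^{s_j^*}\Big(1+\frac{\eta}{2\ell}\Big).$$

At this point $\nu+G\le(\eta/2+e^{\eta/2})g(s^*)\le e^\eta g(s^*)$, which completes the proof. □

Randomization does not help against these flows when the passes have bounded range and precision.

**Lemma 3** *Fix $B\ge e$ and $\delta>0$. Suppose that passes must have all $x_\lambda\in[1/B,B]$, and that each reported number may be perturbed by a factor in $[e^{-\delta},e^\delta]$. Then for every randomized algorithm making at most $T$ passes there are a flow and a perturbation rule for which the error bound of lemma 2 holds with probability at least $9/10$. The size of the flow now also depends on $B$ and $\delta$.*

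proof: Independently assign each class $(r,i)$ a pair $(j,\sigma)$ with probability $\rho_j/(2R_1)$. Put $p_{jr}(i,\sigma)=R_1/(n\rho_j)$ for the assigned pair, and zero otherwise. Define $G$, the budgets and the $C_{jr}$ as before, and let $n\to\infty$.

Consider the *ideal run*, in which pass $t$ is answered as if (11) held exactly. As shown above, that answer uses only the $p_{jr}$ with $j\le t$. So $x^t$ depends only on the algorithm's coins and the $p_{jr}$ with $j<t$. Condition on these. For $j\ge t$, each of $y_{jr}(x^t)$ and $z_{jr}(x^t)$ is a sum of at most $n$ independent terms of size $O(1/n)$, and has mean $C_{tr}(x^t)$.

By Chebyshev's inequality, with probability $1-O(n^{-1/3})$ all equations (11) hold to within $n^{-1/3}$, and all $p_{jr}$ have total mass within $n^{-1/3}$ of 1. The constants do not depend on the algorithm. On this event every $y_{jr}$ and $z_{jr}$ is at least $(1-o(1))/B$, so (11) holds up to factors $1+o(1)$.

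Both $G$ and its derivatives in $x$ are polynomials in the $y$'s and $z$'s, with nonnegative coefficients and degree at most $\ell$. Hence for large $n$ the ideal answers are legal perturbations of the true ones. Let the rule be to give the ideal answer whenever it is legal, and the true answer otherwise.

The last two parts of the proof of lemma 2 now apply with no split classes. They give $G\ge(1-o(1))g_T$ at the output and $\min G\le(1+o(1))g(s^*)$. Averaging over the assignment yields one fixed flow. □

Two choices of chain supply the two terms of our bound.

**Theorem 2** *Let $\ell\ge4$ be even and $T\ge1$. For every deterministic algorithm making at most $T$ passes there are fully observed flows of depth $\ell$, with no class occurring twice on a path, on which its error exceeds*

*(a) $\ell^2/(128T^2)$, provided $T\ge\ell/4$, with $O(\ell T^6)$ edges;*

*(b) $\frac\ell2(1-4/\ell)^T-\log(15(T+1))$, with $e^{O(\ell)}T^{O(1)}$ edges.*

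proof: Write $\ell=2h$.

(a) Take $m=2T+1$, all $\rho_j=h$, and $a_j=h$ for $j<m$. Then

$$g(s)=\sum_{j=1}^{2T}e^{-h(s_j-s_{j+1})}+\tfrac12e^{-\ell s_m}.$$

Let $v=\ell/(4T)\le1$. If $s_j=0$ for $j>T$, the first $T$ terms have product at least $e^{-h}$, and so sum to at least $Te^{-2v}$. Therefore $g_T\ge T(1+e^{-2v})+1/2$.

For $s_j^*=1-(j-1)/(2T)$ we have $g(s^*)=2Te^{-v}+1/2\le5T/2$. Using $1-e^{-v}\ge(1-1/e)v$,

$$\frac{g_T}{g(s^*)}\ge1+\tfrac25(1-e^{-v})^2\ge1+0.159v^2 .$$

The logarithm is at least $0.137v^2$. Lemma 2 with $\eta=v^2/100$ gives an error above $v^2/8$, with $n=O(T^5/\ell)$.

(b) Take $m=T+1$ and write $f_j=\log\rho_j$. Start with $f_1=h$. For $j<m$ put $q_j=\lfloor f_j/2\rfloor$ and $a_j=h+q_j$. If $0\le f_j\le h$, then $0\le q_j\le h/2$ and

$$0\le f_j-f_{j+1}=\log\frac{h+q_j}{h-q_j}\le\frac{4q_j}{h}\le\frac{4f_j}{\ell}.$$

By induction the chain is well defined and $f_m\ge h(1-4/\ell)^T$.

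At $s^*=(1,\ldots,1)$, term $j<m$ of $g$ is $e^{f_j-2q_j}/a_j\le e^2/h$, and the last term obeys the same bound. On the other hand $g_T\ge\rho_m/\ell$. Hence

$$\log\big(g_T/g(s^*)\big)\ge f_m-\log\big(2e^2(T+1)\big).$$

Apply lemma 2 with $\eta=1/100$, noting that $2e^{2.01}<15$ and $R_1/\min_j\rho_j\le me^h$. □

Part (b) needs many classes because the masses in its chain span an exponential range. A different construction handles errors of order $\ell$ with polynomial size, at the cost of a logarithm. It subtracts from each new term a tangent polynomial, which makes that term invisible to all earlier passes.

**Theorem 3** *Let $\ell\ge3$ and $T\ge1$. For every deterministic algorithm making at most $T$ passes there is a fully observed flow of depth $\ell$, with $O(\ell T^6)$ edges and $\max N/D\ge1/2$, on which its error exceeds*

$$\lfloor\ell/3\rfloor-9(T+1)\log(2T).$$

proof: Let $h=\lfloor\ell/3\rfloor$, $n=T^2+1$ and $\Gamma=(2T)^9$. Use $n$ classes, each with two *opposite* labels $(i,+)$ and $(i,-)$. Put $X_\lambda=x_\lambda^h$. A cubic form $G(X)$ with nonnegative coefficients is the value of a graph with one path of length $3h$ for each of its $O(n^3)$ monomials. A pass reveals its value and gradient at a point $X^t$. Write $\|P\|$ for the sum of the absolute values of the coefficients of a form $P$.

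Call a set of labels *consistent* if it contains no opposite pair. We build consistent sets $\emptyset=A_0\subseteq A_1\subseteq\cdots$. Let $L_t\supseteq A_t$ consist of the labels whose opposite is not in $A_t$.

*Interpolation.* When pass $t$ is requested, let $\xi_\lambda=(X^1_\lambda,\ldots,X^t_\lambda)$. Consider the consistent subsets of $L_{t-1}$ whose vectors $\xi_\lambda$ are linearly independent. Among those of greatest cardinality, choose $B_t$ so that its vectors span a parallelepiped of greatest volume. Then $|B_t|\le t$, and $A_t=A_{t-1}\cup B_t$ is consistent.

For $\lambda\in L_t$ the set $B_t\cup\{\lambda\}$ is a consistent subset of $L_{t-1}$. By maximal cardinality, $\xi_\lambda=\sum_{b\in B_t}c_{\lambda b}\xi_b$ for some coefficients. Exchanging $b$ for $\lambda$ multiplies the volume by $|c_{\lambda b}|$, so $|c_{\lambda b}|\le1$.

Define $(\Pi X)_\lambda=\sum_bc_{\lambda b}X_b$ for $\lambda\in L_t$. For a cubic form $P$ in the variables of $L_t$, let

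$$\mathcal T_tP(X)=P(\Pi X)+\nabla P(\Pi X)\cdot(X-\Pi X)=\nabla P(\Pi X)\cdot X-2P(\Pi X).$$

For $s\le t$ we have $\Pi X^s=X^s$ on $L_t$. Hence $P-\mathcal T_tP$ and its gradient vanish at $X^1,\ldots,X^t$. Every monomial of $\mathcal T_tP$ has two factors in $B_t$ and a third in $L_t$. Also $\|\mathcal T_tP\|\le(3T^2+2T^3)\|P\|\le5T^3\|P\|$.

*The forms.* For $t\le T$ let

$$P_t=\Big(\sum_{\lambda\in A_t}X_\lambda\Big)^2\sum_{\lambda\in L_t}X_\lambda,\qquad\text{so that }\|P_t\|\le2n^3 .$$

Answer pass $t$ according to $G_t$, where

$$G_1=P_1,\qquad G_{t+1}=G_t+\Gamma^{-t}(P_{t+1}-\mathcal T_tP_{t+1}). \tag{12}$$

This is defined because $P_{t+1}$ involves only labels in $L_{t+1}\subseteq L_t$.

Since $|A_T|\le T^2<n$, some class has no label in $A_T$. One of its labels, $\lambda^*$, has $X_{\lambda^*}\ge1$ at the algorithm's output. Put $P_{T+1}=X_{\lambda^*}^3$ and $A_{T+1}=A_T\cup\{\lambda^*\}$, and define $G=G_{T+1}$ by (12). The vanishing just noted shows that $G$ agrees with all the answers.

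*Nonnegativity and error.* We have $\|\mathcal T_tP_{t+1}\|\le10T^3n^3\le\Gamma$. Each monomial of $\mathcal T_tP_{t+1}$ has coefficient at least 1 in $P_t$. So $-\Gamma P_t\le\mathcal T_tP_{t+1}\le\Gamma P_t$, coefficient by coefficient. Summing (12) gives, in the same sense,

$$\Gamma^{-T}P_{T+1}\le G\le2\sum_{t=1}^{T+1}\Gamma^{1-t}P_t .$$

Thus $G$ has nonnegative coefficients, and $G\ge\Gamma^{-T}$ at the output.

Because $A_{T+1}$ is consistent, some parameter point has $X_\lambda=e^{-h}$ for all $\lambda\in A_{T+1}$. Every monomial of $G$ has two such factors, so at that point $G\le\|G\|e^{-h}\le8n^3e^{-h}$. Take $\nu=8n^3e^{-h}$. Then $\max N/D\ge1/2$, and the error exceeds $\log(\Gamma^{-T}/(2\nu))\ge h-(T+1)\log\Gamma$. □

**Theorem 4 (Main Result)** *Let $T(\ell,\varepsilon)$ be the least number of passes with which a deterministic algorithm achieves error at most $\varepsilon$ on every fully observed log-linear flow of depth $\ell$ with bounded exponents. There is an absolute constant $\ell_0$ such that, uniformly for $\ell\ge\ell_0$ and $0<\varepsilon\le\ell/8$,*

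$$T(\ell,\varepsilon)=\Theta\!\left(\ell\log\frac\ell\varepsilon+\frac{\ell}{\sqrt\varepsilon}\right).$$

*The lower bound also holds for randomized algorithms that succeed with probability $1/2$ in the bounded-range, bounded-precision model of lemma 3.*

proof: For a fully observed flow, $M$ and $F$ differ by a constant, so theorem 1 gives the upper bound.

Suppose $T$ passes suffice, and let $\ell'$ be the even member of $\{\ell-1,\ell\}$. First let $1\le\varepsilon\le\ell/8$. We claim that

$$T\ge(\ell'/24)\log(\ell/\varepsilon). \tag{13}$$

We may assume $T\le\ell^2$. For large $\ell$, theorem 2(b) gives $(\ell'/2)e^{-8T/\ell'}\le\varepsilon+3\log\ell$. Hence

$$e^{8T/\ell'}\ge\min\left(\frac{\ell'}{3\varepsilon},\frac{\ell'}{18\log\ell}\right)\ge\left(\frac\ell\varepsilon\right)^{1/3},$$

where the last step uses $8\le\ell/\varepsilon\le\ell$. This proves (13). In this range the term $\ell/\sqrt\varepsilon$ is the smaller one.

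Now let $\varepsilon<1$. Applying (13) with error 1 gives $T\ge(\ell'/24)\log\ell\ge\ell'/4$. Theorem 2(a) then gives $T>\ell'/\sqrt{128\varepsilon}$. These two bounds suffice, because $\log(\ell/\varepsilon)\le\log\ell+2/\sqrt\varepsilon$.

For randomized algorithms, use lemma 3 in place of lemma 2 in the proof of theorem 2. □

## 3 Discussion

A simple product flow consisting of one path is maximized by a single Baum-Welch iteration, whatever its length. Our results show that dividing by a second flow changes this. The deterministic worst case becomes $\Theta(\ell)$ passes for large $\ell$, even when the error allowed is $1/8$ per unit of depth. Thus neither remedy proposed in [19] can remove the depth factor, as long as it works from passes.

Repeated use of one parameter along a path is not the cause. In the flows of theorem 2, each path has at most one edge from each stage. A whole stage can therefore be updated safely with exponent 1, and the lower bound holds all the same.

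Iteration (1) itself falls well short of the optimum. Let $\ell\ge3$ be odd and $\varepsilon\le1/10$, and take a constant numerator. Let the denominator be a path of $\ell-1$ edges with weights alternately $e^\theta$ and $e^{-\theta}$, followed by parallel edges of weights 1 and $4\varepsilon e^{-\theta}$. Then (1) chooses the step $\delta$ that minimizes

$$be^{\ell\delta}+(b+\gamma)e^{-\ell\delta},\qquad b=(\ell-1)/2,$$

where $0<\gamma\le4\varepsilon$ for $\theta\ge0$. So $0\le\delta\le4\varepsilon/(\ell(\ell-1))$. The error exceeds $\varepsilon$ for all $\theta\le1/4$, and from $\theta=0$ at least $\ell(\ell-1)/(16\varepsilon)$ iterations are needed.

Theorem 1 extends to the average of $F$ over many observations. One averages the objectives in (3), and every step of the proof, over the observations. The depth is then that of a single observation, and a pass is one sweep through the data. When the numerator has hidden paths, the theorem maximizes the lower bound $M$, and we claim nothing about the global maximum of $F$.

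Our lower bounds are worst-case statements about passes. They do not apply to algorithms that read the coefficients of the graph or the individual values $\gamma_e$, and particular models may be much easier. Our upper bound requires log-linear weights, while (1) does not.

Two questions remain within the model. We do not know whether the full term $\ell\log(\ell/\varepsilon)$ is necessary on graphs of polynomial size. Nor do we know whether randomization helps when the passes are exact.
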